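# Sharp Horizons for Diffusion Approximations of Thompson Sampling in the Small Gap Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the gaps between arm means are of order $\sqrt\gamma$, Fan and Glynn showed that Gaussian Thompson sampling, exponential family Thompson sampling and the non-parametric bootstrap sampler share one diffusion limit over horizons $n$ of order $1/\gamma$. We determine how far the horizon can be extended before this limit stops predicting expected regret. For exponential family Thompson sampling it never stops. For every skewed exponential family, however, exactly one of the other two samplers has a sharp cutoff at $\log n\sim c\gamma^{-1/2}$, with $c$ explicit. Before the cutoff, the ratio of true to predicted regret tends to one. After it, the ratio tends to infinity. Negative skew affects the Gaussian sampler and positive skew affects the bootstrap. With zero skew, the bootstrap has a cutoff with exponent $2/3$. Concentrated priors move the Gaussian cutoff to exponent $3/4$. With only $2+\alpha$ reward moments, the worst-case horizon for the Gaussian sampler is exactly of order $\gamma^{-1-\alpha/2}(\log(1/\gamma))^{2+\alpha/2}$.

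## 1. Introduction

In a multi-armed bandit problem, an algorithm must learn which arm is best while collecting rewards. Its performance is usually measured by expected regret. Thompson sampling (TS) (Thompson 1933) draws a value from the posterior of each arm mean and plays the arm with the largest draw. In practice the posterior is often replaced by a Gaussian or bootstrap distribution, so it is important to know when this substitution is harmless.

Fan and Glynn (2021a), abbreviated FG, give one answer. If the gaps are of order $\sqrt\gamma$ and the horizon is of order $1/\gamma$, these variants all have the same diffusion limit as $\gamma\downarrow0$. They call this an *algorithmic invariance principle*. They contrast it with a fixed instance run for an unbounded time, where slight mis-specification can make expected regret grow polynomially (Fan and Glynn 2021b).

In this paper we locate the transition between these two behaviors. We match the variance used by the Gaussian sampler to that of the rewards, so that the diffusion limit shows no mis-specification at all. Our contributions are as follows.

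1) We find the horizon at which the invariance principle fails for expected regret (Theorem 1). Suppose the best arm receives about $m$ warm-start plays, the smallest standardized gap is $\delta$, and the rewards have skewness $\kappa_3\neq0$. Then there is a sharp cutoff at
$$\log n\sim 3m\delta/|\kappa_3|.$$
It belongs to the Gaussian sampler if $\kappa_3<0$ and to the bootstrap if $\kappa_3>0$. We also treat zero skew, compute the size of the error past the cutoff, and show that the exact posterior has no cutoff.

2) FG regularize the Gaussian sampler either by a warm start or by a concentrated prior. We show that these devices protect it for very different lengths of time. With a concentrated prior, the cutoff for $\log n$ is of order $\gamma^{-3/4}$ rather than $\gamma^{-1/2}$ (Theorem 2).

3) Under the $2+\alpha$ moment condition of FG, we extend their approximation of expected regret to all $n=o\big(\gamma^{-1-\alpha/2}(\log(1/\gamma))^{2+\alpha/2}\big)$. We construct rewards showing that it extends no further (Theorem 3).

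The table gives the exponent $a$ for which the approximation breaks down at $\log n=\gamma^{-a+o(1)}$. The column marked † assumes non-Gaussian rewards.

| Skewness | Exact posterior | Gaussian, warm start† | Gaussian, concentrated prior | Bootstrap |
|---|---|---|---|---|
| $\kappa_3<0$ | never | $1/2$ | $3/4$ | $1$ |
| $\kappa_3=0$ | never | $\ge 2/3$ | $\ge1$ | $2/3$ |
| $\kappa_3>0$ | never | $\ge1$ | $\ge1$ | $1/2$ |

Section 2 sets up the model. Section 3 derives the cutoffs informally and states Theorems 1 and 2. Section 4 covers finite moments and typical behavior. The proofs are in Section 5, with two technical estimates in the appendices.

### 1.1. Related Work

The closest work is FG, whose results concern bounded $\gamma n$, and Fan and Glynn (2021b), whose results concern fixed gaps and $n\to\infty$. The latter shows that large regret comes from early underestimation of the best arm, and quantifies this by a change of measure. We use the same mechanism. In our joint limit, the leading-order cost of underestimation exactly cancels the delay it causes. The cutoff is therefore decided by lower-order terms, which we control from both sides.

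Kveton et al. (2019, Lemma 1 and the discussion following it) show that the bootstrap has linear regret on Bernoulli arms, even after forced exploration; see also Osband and Van Roy (2015). They use the event that every initial reward of the best arm is zero. Here that event matters only when $\log n$ is of order $1/\gamma$. Theorem 1 shows that this gives the right exponent precisely when the skew is negative.

**Additional Related Work**

Kuang and Wager (2021) independently obtained diffusion limits for TS, and study large gaps after passing to the limit. For fixed instances, Korda et al. (2013) prove that exponential family TS with Jeffreys' prior attains the bound of Lai and Robbins (1985). Fan and Glynn (2022) and Han (2026) describe typical arm counts. Elmachtoub et al. (2017) compare the one-step decisions of TS and the bootstrap.

Our counting lemma is due to Agrawal and Goyal (2013), in the general form given by Kveton et al. (2019, Theorem 1). We also use Cramér's tilting method (Petrov 1975) and Fuk–Nagaev truncation (Nagaev 1979). The role of skewness in bootstrap error is classical in non-sequential statistics (Hall 1992).

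## 2. Model and Preliminaries

**Small Gap Regime**

There are $K\ge2$ arms. The successive rewards $X_k(1),X_k(2),\dots$ of arm $k$ are iid, and different arms are independent. We choose the origin and unit of the rewards so that their means tend to $0$ and their variances tend to $1$. The means are $\mu_k=d_k\sqrt\gamma$, with fixed $d_1>d_2\ge\dots\ge d_K$. Write
$$\Delta_k=d_1-d_k,\qquad \delta=\Delta_2\sqrt\gamma,\qquad t=\gamma n,\qquad L=\log(1/\gamma).$$
If $N_k(n)$ counts the plays of arm $k$, the regret is $\mathrm{Reg}^\gamma(n)=\sqrt\gamma\sum_k\Delta_kN_k(n)$.

**Assumption 1 (Finite Moments).** The variances are $1+O(\sqrt\gamma)$. For some $\alpha>0$, the moments $\mathbb E|X_k(1)|^{2+\alpha}$ remain bounded as $\gamma\downarrow0$.

**Assumption 2 (Exponential Family).** A fixed law $P$ has mean $0$, variance $1$, and a cumulant generating function $\Lambda$ that is finite near $0$. Arm $k$ has the law $e^{\vartheta_kx-\Lambda(\vartheta_k)}P(dx)$ with mean $\mu_k$.

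Assumption 2 implies Assumption 1. We write $\kappa_r$ for the cumulants of $P$.

**Four Samplers**

After $j$ plays, arm $k$ has an *index distribution* $\nu_{k,j}$ determined by its first $j$ rewards. In each period the algorithm draws independent indices and plays an arm with the largest one. Ties are broken arbitrarily. In an *$\epsilon$-warm-start*, the first $\lfloor\epsilon/\gamma\rfloor$ arms are instead drawn independently with fixed probabilities $q_k>0$. Put
$$v_j=j+w,\qquad \hat\mu_{k,j}=\frac1{v_j}\Big(s_0+\sum_{l\le j}X_k(l)\Big).$$
The samplers studied by FG are the following.

- **GW (Gaussian, warm start).** Here $\nu_{k,j}=N(\hat\mu_{k,j},1/v_j)$, with $w>0$ and $s_0$ fixed.
- **GC (Gaussian, concentrated prior).** The same formula applies with $w=b/\gamma$, $b>0$ fixed, and $s_0=0$. There is no warm start.
- **EF (exponential family, warm start).** Here $\nu_{k,j}$ is the posterior of the mean in the family of Assumption 2. The fixed prior $\Pi$ is supported in a compact subset of the open interval of possible means. Its density is bounded, and is continuous and positive near $0$.
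- **BS (bootstrap, warm start).** Here $\nu_{k,j}$ is the law of the average of $j$ draws with replacement from the observed rewards. For $j=0$ the index is $0$.

For EF and BS we always impose Assumption 2 and set $w=s_0=0$.

Let $M_k$ count the warm-start plays of arm $k$, and put $m=\epsilon q_1/\gamma$ and $m_0=\epsilon\min_kq_k/(2\gamma)$. For GC, set $\epsilon=m=m_0=M_k=0$. In every case, for fixed $\eta>0$,
$$v_j\asymp j+1/\gamma\quad(j\ge m_0),\qquad \mathbb P(M_k<m_0)+\mathbb P(M_1<(1-\eta)m)\le e^{-c/\gamma}.\tag{1}$$

Throughout, $\gamma$ is sufficiently small. Positive constants $c,C$ may depend on any fixed parameter, including $\eta$. Constants implicit in $O(\eta)$ do not depend on $\eta$.

**The Diffusion Approximation**

Let $(U,S)$ solve $dU_k=p_k\,dt$, $dS_k=\sqrt{p_k}\,dB_k$ from zero, where $B$ is a standard Brownian motion in $\mathbb R^K$ and
$$p_k(u,s)=\mathbb P\Big(k=\arg\max_l\Big\{\frac{s_l+u_ld_l}{u_l+b}+\frac{\mathcal N_l}{\sqrt{u_l+b}}\Big\}\Big).$$
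The $\mathcal N_l$ are independent standard Gaussians. For the three warm-start samplers, take $b=0$ and use $p_k=q_k$ until time $\epsilon$.

Theorems 1, 4, 5 and 6 of FG (in the numbering of the expanded version) state that $\sqrt\gamma\,\mathrm{Reg}^\gamma(\lfloor\cdot/\gamma\rfloor)\Rightarrow\sum_k\Delta_kU_k$ for these samplers. By boundedness and monotonicity,
$$\sqrt\gamma\,\mathbb E\,\mathrm{Reg}^\gamma(\lfloor t/\gamma\rfloor)\to\rho(t):=\sum_k\Delta_k\mathbb EU_k(t)\tag{2}$$
uniformly on compact sets. The function $\rho$ is continuous, is positive for $t>0$, and is the same for GW, EF and BS. We study
$$R^\gamma(n)=\frac{\sqrt\gamma\,\mathbb E\,\mathrm{Reg}^\gamma(n)}{\rho(\gamma n)}.$$

**Definition 1.** The approximation *holds up to* $n_\gamma$ if $\sup_{1/\gamma\le n\le n_\gamma}|R^\gamma(n)-1|\to0$. It *fails beyond* $n_\gamma$ if $\inf_{n\ge n_\gamma}R^\gamma(n)\to\infty$. It has a *cutoff at* $\ell=\ell_\gamma$ if it holds up to $e^{x\ell}$ for every $x\in(0,1)$ and fails beyond $e^{x\ell}$ for every $x>1$.

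## 3. Derivations of Cutoffs

We work under Assumption 2. Fix a threshold $\theta=z\sqrt\gamma$ and put $Y_l=X_1(l)-\theta$. Define
$$h_\lambda(y)=\begin{cases}-\lambda y-\lambda^2/2&\text{for GW and GC},\\ 1-e^{\lambda y}+\lambda^4/8&\text{for BS},\end{cases}\qquad g(\lambda)=\log\mathbb Ee^{h_\lambda(Y_1)}.$$
Assign a pair $(r,\beta)$ to each sampler as follows.

- For GW, assume $P$ is not Gaussian. Let $r\ge3$ be the first order with $\kappa_r\ne0$, and let $\beta=(-1)^r\kappa_r/r!$.
- For GC, let $(r,\beta)=(3,-\kappa_3/6)$.
- For BS, let $(r,\beta)=(3,\kappa_3/6)$ if $\kappa_3\neq0$. Otherwise let $(r,\beta)=(4,(\kappa_4+6)/24)$, in which case $\beta>0$.

**Lemma 1.** *As $\lambda,\gamma\downarrow0$,*
$$g(\lambda)=-(d_1-z)\sqrt\gamma\,\lambda+\beta\lambda^r+O(\lambda^{r+1}+\lambda^2\sqrt\gamma).\tag{3}$$

The following informal argument motivates the results. Suppose the first $j$ rewards of arm 1 have average near $-\lambda$, where $\sqrt\gamma\ll\lambda\ll1$. The arm must wait for its index to exceed $\theta\approx\mu_2$. The logarithm of this wait is approximately $\sum_{l\le j}h_\lambda(Y_l)-w\lambda^2/2$, which is about $j\lambda^2/2$ when $j\gg w$. By (3), such histories contribute roughly
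$$\exp\{j(\beta\lambda^r-\delta\lambda)-w\lambda^2/2\}\tag{4}$$
to the expected wait. The wait fits within the horizon when $j\lambda^2/2\le\log n$. So the approximation should fail once this constraint allows a positive exponent in (4).

### 3.1. Warm Start

Here the term $w\lambda^2/2$ is negligible, and $j$ is at least about $m$. The exponent first becomes positive at $j=m$ and $\lambda=\lambda_*:=(\delta/\beta)^{1/(r-1)}$.

**Theorem 1.** *Suppose Assumption 2 holds.*

*(i) For EF, the approximation holds at all horizons: $\sup_{n\ge1/\gamma}|R^\gamma(n)-1|\to0$.*

*(ii) For GW or BS with $\beta>0$, there is a cutoff at*
$$\ell=\frac m2\Big(\frac\delta\beta\Big)^{2/(r-1)}\asymp\gamma^{-(r-2)/(r-1)}.$$
*Moreover, for every fixed $x>1$,*
$$\log R^\gamma(\lceil e^{x\ell}\rceil)\sim\delta\sqrt{2m\ell}\,\big(x^{r/2}-x^{1/2}\big).\tag{5}$$

*(iii) For GW or BS with $\beta<0$, the approximation holds up to $\exp(\gamma^{-\zeta})$ for every $\zeta\in(0,1)$. For BS it fails beyond $e^{C/\gamma}$, for some $C$.*

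**Remark 1.** For $r=3$, the cutoff is $\ell=3m\delta/|\kappa_3|$. Consider Bernoulli arms with success probabilities $\pi_1>\pi_2\ge\cdots$ tending to $\pi_*\ne1/2$. Then
$$\ell\sim\frac{3m(\pi_1-\pi_2)}{|1-2\pi_*|}.$$
This cutoff belongs to BS if $\pi_*<1/2$ and to GW if $\pi_*>1/2$. The bootstrap has a cutoff even for Gaussian rewards, at $\ell=(m/2)(4\delta)^{2/3}$.

### 3.2. Concentrated Priors

Now $j$ is unrestricted, but the prior contributes to (4). The exponent is positive exactly when $\beta\lambda^2>\delta$ and
$$\frac{j\lambda^2}2>\frac{w\lambda^3}{4(\beta\lambda^2-\delta)}.\tag{6}$$
For $\beta>0$, the right side is minimized at $\lambda^2=3\delta/\beta$, where it equals $w(3\delta/\beta)^{3/2}/(8\delta)$.

**Theorem 2.** *Consider GC under Assumption 2. If $\kappa_3<0$, there is a cutoff at*
$$\ell=\frac{b}{8\Delta_2}\Big(\frac{18\Delta_2}{|\kappa_3|}\Big)^{3/2}\gamma^{-3/4}.$$
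*If $\kappa_3\ge0$, the approximation holds up to $\exp(\gamma^{-\zeta})$ for every $\zeta\in(0,1)$.*

## 4. Further Insights

### 4.1. Rewards with Finitely Many Moments

Under Assumption 1, a single very negative reward can exclude the best arm for the rest of the experiment. Put $n_*=\gamma^{-1-\alpha/2}L^{2+\alpha/2}$.

**Theorem 3.** *Consider GW or GC, and fix $\alpha>0$.*

*(i) Under Assumption 1, the approximation holds up to every $n_\gamma=o(n_*)$.*

*(ii) Suppose $\liminf n_\gamma/n_*>0$. For every $Q<\infty$, there are rewards of variance exactly one, satisfying Assumption 1, for which $\liminf R^\gamma(n_\gamma)\ge Q$. If $n_\gamma/n_*\to\infty$, they can be chosen so that $R^\gamma(n_\gamma)\to\infty$.*

### 4.2. Typical Behavior

All of these failures come from rare events. To first order, typical runs of the four samplers agree at every long horizon.

**Proposition 1.** *For each of the four samplers under Assumption 1, if $\gamma\to0$ and $t=\gamma n\to\infty$ at any rate, then*
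$$\gamma N_k(n)/\log t\to2/\Delta_k^2\quad\text{in probability},\qquad k\ge2.$$

**Remark 2.** In Theorem 1(iii) and the second part of Theorem 2, we do not determine whether the Gaussian samplers eventually fail. For BS with negative skew, we determine the exponent but not a sharp constant.

## 5. Proofs for Main Results

### 5.1. Proofs for Typical Behavior

Write $a_{k,j}(\theta)=\nu_{k,j}((\theta,\infty))$. Let $\mathcal X$ be generated by all reward sequences and the warm-start choices. Among the periods after the warm start and up to time $n$, define three counts:

- $D(\theta)$ counts those in which every index is at most $\theta$.
- $D_{k,j}(\theta)$ counts the periods in $D(\theta)$ that begin with $N_k=j$.
- $H_k(\theta)$ counts those in which arm $k$ is played with an index above $\theta$.

Then
$$N_k(n)\le M_k+D(\theta)+H_k(\theta),\qquad n=D(\theta)+\sum_k\big(M_k+H_k(\theta)\big).\tag{7}$$

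**Lemma 2.** $\ \mathbb E[D_{k,j}(\theta)\mid\mathcal X]\le\mathbb I(j\ge M_k)\min\{n,\,1/a_{k,j}(\theta)-1\}$.

*Proof.* Write $a=a_{k,j}(\theta)$. In a period beginning with $N_k=j$, let $p$ be the conditional probability that all other indices are at most $\theta$. The period is counted with probability $(1-a)p$, and arm $k$ is played with probability at least $ap$. The latter happens at most once from $N_k=j$. Summing over periods gives $a\,\mathbb E[D_{k,j}\mid\mathcal X]\le1-a$. ∎

The next lemma is proved in Appendix A.

**Lemma 3.** *Fix $k$ and $z\ne d_k$, and put $\theta=z\sqrt\gamma$. Let $\tau_j=a_{k,j}(\theta)$ if $z>d_k$, and $\tau_j=1-a_{k,j}(\theta)$ if $z<d_k$.*

*(i) For every $\eta>0$, there is a random $\Gamma$ with $\mathbb E\Gamma=O(1/\gamma)$ such that*
$$|\log\tau_j+\gamma j(z-d_k)^2/2|\le\eta\gamma j\qquad(j\ge\Gamma).$$

*(ii) For each fixed $u$, $\max_{m_0\le j\le u/\gamma}1/a_{k,j}(\theta)=O_{\mathbb P}(1)$.*

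*(iii) There is a constant $A$, depending only on the sampler, such that $\theta_0=-A\sqrt{\gamma L}$ satisfies $\sum_{j\ge m_0}(1-a_{k,j}(\theta_0))\to0$ in probability.*

Parts (i) and (ii) imply that, for $z<d_k$,
$$\sup_{j\ge m_0}\frac1{a_{k,j}(\theta)}=O_{\mathbb P}(1),\qquad\sum_j\mathbb E[1-a_{k,j}(\theta)]=O(1/\gamma).\tag{8}$$

*Proof of Proposition 1.* Let $z>d_k$. The plays counted by $H_k(\theta)$ at which $a_{k,N_k}(\theta)\le1/t$ have expected number at most $n/t=1/\gamma$. The remaining plays number at most $\#\{j:a_{k,j}(\theta)>1/t\}$. By Lemma 3(i), for every $\eta>0$,
$$H_k(\theta)\le\frac{(2+\eta)\log t}{\gamma(z-d_k)^2}+V,\qquad V\ge0,\quad\mathbb EV=O(1/\gamma).\tag{9}$$

Take $z$ just below $d_1$. Lemma 2 for arm 1, together with (1) and (8), gives $D(\theta)=O_{\mathbb P}(1/\gamma)$. Now (7) and (9) give the upper bound on $N_k(n)$.

Next take $z$ just above $d_1$. By (7) and (9), $D(\theta)\ge n/2$ with probability tending to one. Put $J=(2-\eta)\log t/(\gamma(z-d_k)^2)$. Lemmas 2 and 3(i)–(ii) give
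$$\sum_{j\le J}D_{k,j}(\theta)=O_{\mathbb P}(Jt^{1-\eta/4})=o_{\mathbb P}(n).$$
On $\{N_k(n)\le J\}$ this sum equals $D(\theta)$, so that event has vanishing probability. Let $\eta\downarrow0$ and $z\downarrow d_1$. ∎

**Lemma 4.** *Suppose $\gamma n_\gamma\to\infty$, where $n_\gamma=\infty$ is allowed. Suppose that, for some $z\in(d_2,d_1)$,*
$$\gamma\,\mathbb ED(z\sqrt\gamma)=o(\log t)$$
*along every sequence with $\gamma\to0$, $t\to\infty$ and $n\le n_\gamma$. Then the approximation holds up to $n_\gamma$, and*
$$\rho(t)\sim\rho_*\log t\quad(t\to\infty),\qquad\rho_*=\sum_{k\ge2}2/\Delta_k.\tag{10}$$

*Proof.* By (7) and (9), $\gamma(N_k-D)^+/\log t$ is bounded by a constant plus a term tending to zero in mean. Proposition 1 therefore gives $\limsup\gamma\mathbb E(N_k-D)^+/\log t\le2/\Delta_k^2$. The hypothesis and Fatou's lemma then give
$$\sqrt\gamma\,\mathbb E\,\mathrm{Reg}^\gamma(n)\sim\rho_*\log t\tag{11}$$
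along every such sequence.

Given $t_i\to\infty$, choose $\gamma_i\to0$ so that $t_i\le\gamma_in_{\gamma_i}$ and the error in (2) at $t_i$ is at most one. Then (11) gives (10).

Finally, any sequence of horizons in $[1/\gamma,n_\gamma]$ has a subsequence on which $t$ converges in $[1,\infty]$. Along it $R^\gamma(n)\to1$, by (2) if the limit is finite and by (10)–(11) otherwise. ∎

### 5.2. Proofs for Upper Bounds

*Proof of Lemma 1.* Since $\vartheta_1=O(\sqrt\gamma)$, Taylor's formula gives
$$\Lambda(\vartheta_1-\lambda)-\Lambda(\vartheta_1)=-\lambda\mu_1+\Lambda(-\lambda)+O(\lambda^2\sqrt\gamma).$$
This proves (3) for the Gaussian samplers.

For BS, the function $\exp(1-e^y)$ has a bounded fifth derivative on $\mathbb R$, and
$$\exp(1-e^y)=1-y+y^3/6+y^4/24+O(|y|^5).$$
Substitute $y=\lambda Y_1$, and use $\mathbb EY_1^3=\kappa_3+O(\sqrt\gamma)$ and $\mathbb EY_1^4=\kappa_4+3+O(\sqrt\gamma)$. Taking logarithms and adding $\lambda^4/8$ gives (3). ∎

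Define
$$\omega(\lambda)=w\lambda^2/2-\lambda(w\theta-s_0),\qquad Z_j(\lambda)=\sum_{l\le j}h_\lambda(Y_l)-\omega(\lambda).$$
For the Gaussian samplers,
$$Z_j(\lambda)=\lambda v_j(\theta-\hat\mu_{1,j})-v_j\lambda^2/2.\tag{12}$$
In the rest of this subsection, $z\in(d_2,d_1)$ and $a_j=a_{1,j}(\theta)$. The following estimate is proved in Appendix B.

**Lemma 5.** *Let $\eta\in(0,1/10)$, $I=\lceil(2\log n/(1-2\eta))^{1/2}\rceil$ and $\lambda_{ij}=i/\sqrt{v_j}$.*

*(i) For GW and GC, $\ \min\{n,1/a_j-1\}\le C\sum_{i=1}^I i\,e^{Z_j(\lambda_{ij})}$.*

*(ii) For GW, GC and BS under Assumption 2, if $\log n\le\gamma^{-\zeta}$ with $\zeta<1$, then*
$$\mathbb ED(\theta)\le\frac C\gamma+C\sum_{j\ge(1-\eta)m}\ \sum_{i=1}^I\exp\big\{\eta i+jg(\lambda_{ij})+\eta j\lambda_{ij}^{\max(r,4)}-\omega(\lambda_{ij})\big\}.$$

We will use two consequences of (1). For $j\ge m_0$, we have $i\le C_0\lambda_{ij}v_j\sqrt\gamma$, with $C_0$ independent of $\eta$. Also, for every $c>0$,
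$$\sum_{j\ge m_0}\sum_{i\ge1}i\,e^{-c\lambda_{ij}v_j\sqrt\gamma}=\sum_{j\ge m_0}\sum_{i\ge1}i\,e^{-ci\sqrt{\gamma v_j}}=O(1/\gamma).\tag{13}$$

*Proof of the upper bounds in Theorems 1(ii)–(iii) and 2.* Take $z=d_2+\eta$. Lemma 5(ii) and (13) give
$$\gamma\mathbb ED(\theta)\le C+Ce^{\sup F},\tag{14}$$
where
$$F(j,\lambda)=(C_0+1)\eta\lambda v_j\sqrt\gamma+jg(\lambda)+\eta j\lambda^{\max(r,4)}-\omega(\lambda).$$
The supremum is over $j\ge(1-\eta)m$ and $0\le\lambda\le I/\sqrt{v_j}$. On this set $\lambda\to0$ uniformly, and $j\lambda^2/2\le(1+O(\eta))\log n$.

For GW and BS, $w$ and $s_0$ are constant, so Lemma 1 gives
$$F\le C+j\big[(\beta+2\eta)\lambda^r-(1-O(\eta))\delta\lambda\big].$$
If $\beta<0$, this is at most $C$ for small $\eta$.

Suppose $\beta>0$ and $\log n\le x\ell+1$. With $j\lambda^2$ held fixed, the right side decreases in $j$. At $j=(1-\eta)m$ it is convex in $\lambda$, so its maximum is at an endpoint. The largest allowed $\lambda$ is $(1+O(\eta))\sqrt x\lambda_*$, and $\beta\lambda_*^r=\delta\lambda_*$. Hence
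$$\sup F\le C+m\delta\lambda_*\big(x^{r/2}-x^{1/2}+O(\eta)\big)^+.$$
For $x<1$ and small $\eta$, this is again at most $C$. For $x>1$, (7) and (9) give $R^\gamma(n)\le C(\log t+\gamma\mathbb ED)$. Since $m\delta\lambda_*=\delta\sqrt{2m\ell}\asymp\sqrt\ell$, letting $\eta\downarrow0$ gives the upper bound in (5).

For GC, use $\lambda w\sqrt\gamma\le\eta w\lambda^2+C$ and $j\lambda^4\le I^2\lambda^2=o(w\lambda^2)$. These give
$$F\le C+j\beta\lambda^3-(1-O(\eta))\big(j\delta\lambda+w\lambda^2/2\big).$$
If $\beta\le0$, this is at most $C$. If $\beta>0$, apply (6) with $\beta/(1-O(\eta))$ in place of $\beta$. The right side can exceed $C$ only when $j\lambda^2/2>(1-O(\eta))\ell$. For small $\eta$, this is impossible when $\log n\le x\ell$ and $x<1$.

Thus $\gamma\mathbb ED=O(1)$ throughout every claimed range of validity, and Lemma 4 applies. ∎

*Proof of Theorem 1(i).* Choose $z<z_1<z_2<d_1$ and put $W=[z_1\sqrt\gamma,z_2\sqrt\gamma]$. Then $\Pi(W)\ge c\sqrt\gamma$. Let $\mathcal L_j(y)$ be the likelihood of the mean $y$ given the first $j$ rewards of arm 1. By Jensen's inequality,
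$$\frac1{a_j}-1\le\frac{\int_{y\le\theta}\mathcal L_j\,d\Pi}{\int_W\mathcal L_j\,d\Pi}\le\frac1{\Pi(W)^2}\int_{y\le\theta}\int_W\frac{\mathcal L_j(y)}{\mathcal L_j(y')}\,\Pi(dy')\,\Pi(dy).$$
Let $\vartheta<\vartheta'<\vartheta_1$ be the natural parameters of $y,y',\mu_1$. On the relevant compact interval, $\Lambda''$ is bounded above and away from zero. Therefore
$$\begin{aligned}\log\mathbb E\frac{\mathcal L_j(y)}{\mathcal L_j(y')}&=j\big[\Lambda(\vartheta_1+\vartheta-\vartheta')-\Lambda(\vartheta_1)-\Lambda(\vartheta)+\Lambda(\vartheta')\big]\\&\le-cj(\vartheta_1-\vartheta')(\vartheta'-\vartheta)\le-cj\sqrt\gamma\,(y'-y).\end{aligned}$$
Since the prior density is bounded,
$$\mathbb E[1/a_j-1]\le C\min\{\gamma^{-1/2},(\gamma j)^{-1}e^{-c\gamma j}\}.$$
The count $M_1$ is independent of the rewards. Lemma 2 and (1) now give, for every $n$,
$$\mathbb ED(\theta)\le C\gamma^{-3/2}\,\mathbb P(M_1<m_0)+C\sum_{j\ge m_0}e^{-c\gamma j}=O(1/\gamma).$$
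Apply Lemma 4. ∎

*Proof of Theorem 3(i).* We may enlarge $n_\gamma$ so that $\gamma n_\gamma\to\infty$. Put
$$\xi_l=\mu_1-X_1(l),\qquad p=\min(2+\alpha,3),\qquad y_l=c_0\sqrt{L(l+1/\gamma)}.$$
Let $G$ be the event that $\xi_l\le y_l$ for all $l$. By Markov's inequality and a union bound,
$$\mathbb P(G^c)\le C\gamma^{\alpha/2}L^{-1-\alpha/2}.$$

Because $\log n=O(L)$, each $\lambda=\lambda_{ij}$ with $j\ge m_0$ and $i\le I$ satisfies $\lambda\le C_1\sqrt{L/(j+1/\gamma)}$. The constant $C_1$ does not depend on $c_0$. For $y\ge0$ and every real $u$,
$$e^u\,\mathbb I(u\le y)\le1+u+u^2/2+|u|^pe^y.$$
Consequently,
$$\begin{aligned}j\log\mathbb E[e^{\lambda\xi_1};\xi_1\le y_j]-j\lambda^2/2&\le Cj\lambda^2\sqrt\gamma+Cj\lambda^pe^{\lambda y_j}\\&\le CL\sqrt\gamma+CL^{p/2}\gamma^{p/2-1-c_0C_1}.\end{aligned}$$
This tends to zero if $c_0$ is small. It follows that
$$\mathbb E[e^{Z_j(\lambda)};G]\le Ce^{-j\lambda(d_1-z)\sqrt\gamma-\omega(\lambda)}\le Ce^{-c\lambda v_j\sqrt\gamma}.$$
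The last step uses $C\lambda w\sqrt\gamma-w\lambda^2/2\le C^2w\gamma/2=O(1)$. Lemmas 2 and 5(i), with (1) and (13), now give
$$\gamma\mathbb ED(\theta)\le C+Ct\gamma^{\alpha/2}L^{-1-\alpha/2}.$$
If $t\le\gamma^{-\alpha/4}$, the last term vanishes. Otherwise $\log t\ge\alpha L/4$, and the last term is at most $C(n/n_*)\log t$. Apply Lemma 4. ∎

In particular, (10) has now been proved for both diffusion limits.

### 5.3. Proofs for Lower Bounds

Now take $\theta=z\sqrt\gamma$ with $z<d_2$, and let $\theta_0$ be as in Lemma 3(iii). The next lemma shows that an unfavorable history at a single sample size is enough to exclude arm 1.

**Lemma 6.** *Suppose $t\to\infty$, $J\le n/2$ and $\mathbb P(M_1\le J)\to1$. Let $E$ be an event determined by the rewards of arm 1, on which*
$$a_{1,J}(\theta)\le\frac1{4n},\qquad a_{1,J}(\theta_0)\le\gamma^2.\tag{15}$$
*Then $R^\gamma(n)\ge c\gamma n\,\mathbb P(E)/\log n$, where $c$ depends only on the $\Delta_k$.*

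*Proof.* Condition on $\mathcal X$ and work on $E\cap\{M_1\le J\}$. If $N_1(n)>J$, then arm 1 is played after the warm start in a period beginning with $N_1=J$. The probability that this happens with its index above $\theta$ is at most $1/4$.

Otherwise every index in that period is at most $\theta$, and the index of arm 2 is at most that of arm 1. Consider a period beginning with $N_1=J$ and $N_2=j$. Let $p$ be the conditional probability that the indices of arms $3,\dots,K$ are at most $\theta$. Splitting according to whether arm 2's index exceeds $\theta_0$, the event just described has probability at most
$$p\big[1-a_{2,j}(\theta_0)+\gamma^2(1-a_{2,j}(\theta))\big].$$
Arm 2 is played in that period with probability at least $p\,a_{2,j}(\theta)/2$. It is played at most once from $N_2=j$. Summing as in Lemma 2, this second way of playing arm 1 has total probability at most
$$\Xi=2\sum_{j\ge M_2}\frac{1-a_{2,j}(\theta_0)+\gamma^2(1-a_{2,j}(\theta))}{a_{2,j}(\theta)}.$$

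By (1), (8) and Lemma 3(iii), $\Xi\to0$ in probability. The pair $(\Xi,M_1)$ is independent of $E$. Hence $\mathbb P(N_1(n)\le J)\ge\mathbb P(E)/2$. On $\{N_1(n)\le J\}$ the regret is at least $\delta n/2$. Divide by $\rho(t)$ and use (10). ∎

*Proof of the lower bounds in Theorems 1(ii) and 2.* Fix $x>1$ and a small $\eta>0$. Take $z=d_2-\eta$ and any sequence $n\ge e^{x\ell}$. Set
$$\lambda=(1-\eta)\sqrt x\,\lambda_*\quad\text{for GW and BS},\qquad\lambda=\sqrt{3\delta/\beta}\quad\text{for GC}.$$
In each case $\sqrt{\gamma L}\ll\lambda\ll1$ and $w\lambda^2=o(\log n)$. Also $\omega(\lambda)=(1+o(1))w\lambda^2/2+o(1)$.

*Step 1: change of measure.* Tilt the law of each $Y_l$ by the density $e^{h_\lambda-g(\lambda)}$. Under the original law, $h_\lambda(Y_1)$ has mean $-(1+o(1))\lambda^2/2$ and variance $(1+o(1))\lambda^2$. Expanding $e^{h_\lambda}$ shows that its tilted mean is $\tilde h=(1+o(1))\lambda^2/2$. Its tilted variance is $(1+o(1))\lambda^2$, and its tilted third absolute moment is $O(\lambda^3)$. Define
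$$J=\Big\lceil\frac{\log(4n)+\omega(\lambda)}{\tilde h-\eta\lambda^r}\Big\rceil=(2+o(1))\frac{\log n}{\lambda^2},\qquad E=\Big\{0\le\sum_{l\le J}h_\lambda(Y_l)-J\tilde h\le\eta\lambda\sqrt J\Big\}.$$
We have $J\le n/2$. For GW and BS, $J\ge(1+\eta)m$. For GC, $\gamma J\to\infty$. In all cases $\mathbb P(M_1\le J)\to1$.

By the Berry–Esseen theorem, the tilted probability of $E$ is at least $c$. Undoing the tilt gives
$$\mathbb P(E)\ge\frac cn\exp\big\{Jg(\lambda)-\eta J\lambda^r-\omega(\lambda)-\eta\lambda\sqrt J\big\}.\tag{16}$$

*Step 2: verification of (15).* On $E$, we have $Z_J(\lambda)\ge\log(4n)+\eta J\lambda^r$. We claim that, for every $\theta'$,
$$a_{1,J}(\theta')\le\frac1{4n}e^{\lambda v_J(\theta-\theta')}.\tag{17}$$
For the Gaussian samplers, this is Chernoff's bound together with (12).

For BS, put $W=J^{-1}\sum_{l\le J}(1-e^{\lambda Y_l})$. Chernoff's bound gives $a_{1,J}(\theta')\le e^{\lambda J(\theta-\theta')}(1-W)^J$. On $E$, uniformly, $W=(1+o(1))\lambda^2/2$. Therefore
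$$-J\log(1-W)\ge J(W+W^2/2)\ge Z_J(\lambda)-\eta J\lambda^4.$$
This proves (17), because $r\le4$ for BS.

Finally, $\lambda v_J(\theta-\theta_0)=o(\lambda^2v_J)=o(\log n)$, and $n\ge\gamma^{-4}$. So (17) implies (15).

*Step 3: the regret.* Since $\gamma J$ is bounded below, $\eta\lambda\sqrt J=O(\eta)J\delta\lambda$. Lemma 6, (16) and Lemma 1 give
$$\log R^\gamma(n)\ge J\big[(\beta-2\eta)\lambda^r-(1+O(\eta))\delta\lambda\big]-(1+\eta)\frac{w\lambda^2}2-\log\frac{\log n}\gamma-C.$$

For GW and BS, $w\lambda^2\to0$, and the first term is at least
$$\frac{\log n}{x\ell}\,\delta\sqrt{2m\ell}\,\big(x^{r/2}-x^{1/2}-O(\eta)\big).$$
For GC, $\beta\lambda^3-\delta\lambda=2\delta\lambda$ and $\ell=w\lambda^3/(8\delta)$. The first two terms then total at least
$$\frac{w\lambda^2}2\Big[(1-O(\eta))\frac{\log n}\ell-1-\eta\Big].$$

Both $\delta\sqrt{2m\ell}$ in the first case and $w\lambda^2$ in the second are of the order of a positive power of $1/\gamma$. For small $\eta$, these expressions therefore dominate $\log(\gamma^{-1}\log n)$, uniformly over $n\ge e^{x\ell}$. This proves failure beyond $e^{x\ell}$. Taking $n=\lceil e^{x\ell}\rceil$ and letting $\eta\downarrow0$ gives the lower bound in (5). ∎

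*Proof of the last claim in Theorem 1(iii).* We use the event of Kveton et al. (2019). There is $c>0$ with $\mathbb P(X_1(1)<-c)\ge c$. Take $J=\lceil\epsilon/\gamma\rceil$, and let $E$ be the event that the first $J$ rewards of arm 1 are all below $-c$. Both probabilities in (15) vanish on $E$, and $\mathbb P(E)\ge c^J$. Apply Lemma 6. ∎

*Proof of Theorem 3(ii).* Write $n=n_\gamma$, and put
$$J=\lceil(1+\epsilon)/\gamma\rceil,\qquad y=A_1\sqrt{(\log n)/\gamma},\qquad p=A_2y^{-2-\alpha}.$$
Let $X_1-\mu_1$ equal $-y$ with probability $p$. Otherwise let it be Gaussian with mean $py/(1-p)$, with its variance chosen to make the total variance one. This is possible because $py^2\to0$. Let the other arms be $N(\mu_k,1)$. Assumption 1 holds for any fixed $A_1,A_2$.

Let $E$ be the event that exactly one of the first $J$ centered rewards equals $-y$ and the others sum to at most $y/2$. Since $Jp\to0$ and $J=o(y^2)$, we have $\mathbb P(E)\sim Jp$.

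On $E$, $\hat\mu_{1,J}\le-y/(3v_J)$. For $A_1$ large, independently of $A_2$, we also have $|\theta_0|\le y/(6v_J)$, and
$$a_{1,J}(\theta)\le a_{1,J}(\theta_0)\le e^{-y^2/(72v_J)}\le n^{-2}.$$
Thus (15) holds, and Lemma 6 gives
$$R^\gamma(n)\ge cA_2\frac{\gamma^{1+\alpha/2}\,n}{(\log n)^{2+\alpha/2}},$$
with $c$ independent of $A_2$. The right side is increasing for large $n$. At $n=un_*$ with $u>0$ fixed, it converges to a positive constant times $A_2u$. Both claims follow. ∎

## Appendix A. Gaussian Tail Bounds for Index Distributions

*Proof of Lemma 3.* We first show that, for every $\eta\in(0,1)$, there are $x_0>0$ and a random $T$ with $\mathbb ET=O(1)$ having the following property. For $j\ge T$ and $0\le x\le x_0$, both $a_{k,j}(\hat\mu_{k,j}+x)$ and $1-a_{k,j}(\hat\mu_{k,j}-x)$ lie in
$$\big[C^{-1}e^{-(1+\eta)v_jx^2/2},\ Ce^{-(1-\eta)v_jx^2/2}\big].\tag{18}$$
For GW and GC, this holds with $T=0$.

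For the other samplers, we use Doob's inequality for reversed martingales and the Marcinkiewicz–Zygmund inequality. For averages $\bar V_j$ of iid variables with bounded $p$th moments, $p\ge2$, they give
$$\mathbb P\Big(\sup_{j\ge J}|\bar V_j-\mathbb EV_1|>y\Big)\le Cy^{-p}J^{-p/2}.\tag{19}$$
Fix a small $\lambda_0>0$. Let $T$ be the first index, above a suitable constant, from which the averages of $X_k$, $X_k^2$ and $e^{\lambda_0|X_k|}$ stay within a suitably small fixed distance of their means. By (19) with $p=4$, $\mathbb ET=O(1)$. Below, $\eta'$ is small compared with $\eta$.

*BS.* For $j\ge T$, let $\psi$ be the cumulant generating function of the centered empirical law. Its third derivative is uniformly bounded near zero, so $|\psi''-1|\le\eta'$ on a fixed neighborhood of zero. Chernoff's bound gives the upper estimate in (18).

For the lower estimate, tilt by the $\lambda$ satisfying $\psi'(\lambda)=x+2/\sqrt j$. By Chebyshev's inequality, the tilted average lies in $(x,x+4/\sqrt j)$ with probability at least $1/2$. The original tail probability is therefore at least
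$$\tfrac12\exp\{-(1+\eta')j\lambda^2/2-2\lambda\sqrt j\},\qquad\text{where }\lambda\le\frac{x+2/\sqrt j}{1-\eta'}.$$
This gives (18). The lower tail is symmetric.

*EF.* For $j\ge T$, we may assume $|\hat\mu_{k,j}|\le x_0$. The posterior is proportional to $e^{-j\mathcal K(y)}\Pi(dy)$, where
$$\mathcal K(y)=\int_{\hat\mu_{k,j}}^y\frac{u-\hat\mu_{k,j}}{\sigma^2(u)}\,du$$
and $\sigma^2(u)$ is the variance at mean $u$. For small $x_0$, the prior density lies between positive constants on $|y-\hat\mu_{k,j}|\le2x_0$. On that interval, $\mathcal K(y)$ is within a factor $1\pm\eta'$ of $(y-\hat\mu_{k,j})^2/2$. Outside it, $\mathcal K\ge2(1-\eta')x_0^2$.

The normalizing constant is thus of order $j^{-1/2}$. Integration gives the upper estimate in (18). Integrating only over distances between $x$ and $x+j^{-1/2}$ gives the lower estimate.

We now deduce the lemma. For $j\ge u/\gamma$ with $u\ge1$, the bias of $\hat\mu_{k,j}$ is at most $C\sqrt\gamma/u$. By (19) with $p=2+\alpha$,
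$$\mathbb P\Big(\sup_{j\ge u/\gamma}|\hat\mu_{k,j}-\mu_k|>\eta'\sqrt\gamma\Big)\le Cu^{-1-\alpha/2}.$$
So the last $j$ with $|\hat\mu_{k,j}-\mu_k|>\eta'\sqrt\gamma$ has mean $O(1/\gamma)$. Let $\Gamma$ be one more than the maximum of this index, $T$, and a large constant times $1/\gamma$. Applying (18) with $x=|\theta-\hat\mu_{k,j}|$ proves (i).

Next, $\sup_{j\ge m_0}|\hat\mu_{k,j}|=O_{\mathbb P}(\sqrt\gamma)$. This follows from (19), with Kolmogorov's inequality covering $j\le1/\gamma$ for GC. Also $T\le m_0$ with probability tending to one. The lower estimate in (18) now proves (ii).

With probability tending to one, $\hat\mu_{k,j}-\theta_0\ge|\theta_0|/2$ for all $j\ge m_0$. Then (18), with $\eta=1/2$, bounds the sum in (iii) by
$$C\sum_{j\ge m_0}e^{-A^2L\gamma v_j/16}\le C\gamma^{cA^2-1}.$$
This vanishes for large $A$. ∎

## Appendix B. Reciprocal Tail Probabilities

*Proof of Lemma 5(i).* Put $\xi=\sqrt{v_j}(\theta-\hat\mu_{1,j})$. Then $a_j=1-\Phi(\xi)$, where $\Phi$ is the standard Gaussian distribution function. By (12), $Z_j(\lambda_{ij})=i\xi-i^2/2$.

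- If $\xi\le1$, then $1/a_j-1\le Ce^\xi$. Use the term $i=1$.
- If $1<\xi\le I$, then $1/a_j\le C\xi e^{\xi^2/2}$. Use $i=\lceil\xi\rceil$.
- If $\xi>I$, the term $i=I$ is at least $e^{I^2/2}\ge n$. ∎

*Proof of Lemma 5(ii).* By Lemma 2 and (1),
$$\mathbb ED(\theta)\le o(1)+\sum_{j\ge(1-\eta)m}\mathbb E\min\{n,1/a_j-1\}.\tag{20}$$
For GW and GC, take expectations in part (i). It remains to treat BS.

*Step 1: truncation.* Fix $j\ge(1-\eta)m$, and write $\langle\cdot\rangle$ for an average over $l\le j$. Put
$$y_j=\log^2j,\qquad\tilde Y_l=Y_l\,\mathbb I(|Y_l|\le y_j),\qquad f=\langle\mathbb I(|Y|>y_j)\rangle.$$
Then $p_j:=\mathbb Ef\le Ce^{-c\log^2j}$. Define
$$W(\lambda)=\langle1-e^{\lambda\tilde Y}\rangle,\qquad \mathcal M(\lambda)=\langle e^{\lambda Y}\mathbb I(|Y|\le y_j)\rangle=1-f-W(\lambda).$$
Let $G_j$ be the event on which
$$f\le\eta,\qquad|\langle\tilde Y\rangle|\le\eta,\qquad|\langle\tilde Y^2\rangle-1|\le\eta,\qquad\langle|\tilde Y|^3\rangle\le C.$$
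Hoeffding's inequality gives $\mathbb P(G_j^c)\le Ce^{-cj/\log^{12}j}$. Since $\zeta<1$, we have $n\sum_j\mathbb P(G_j^c)\to0$.

Also, $\bar\lambda:=I/\sqrt j$ satisfies $\bar\lambda y_j\to0$ uniformly in $j$. Hence, on $G_j$,
$$|\mathcal M''(\lambda)-1|\le2\eta\qquad(0\le\lambda\le\bar\lambda).\tag{21}$$

*Step 2: a pointwise bound.* Put $\tilde Z(\lambda)=j[W(\lambda)+2f+(1+6\eta)\lambda^4/8]$. We claim that, on $G_j$,
$$\min\{n,1/a_j-1\}\le3e^{2jf}(1-a_j)+C\sum_{i=1}^Ie^{\eta i+\tilde Z(i/\sqrt j)}.\tag{22}$$
If $\mathcal M'(\bar\lambda)<0$, then (21) gives $W(\bar\lambda)\ge(1-2\eta)\bar\lambda^2/2$. The term $i=I$ is then at least $n$.

Otherwise, let $i\in\{0,\dots,I\}$ be the first index with $\mathcal M'(i/\sqrt j)\ge0$, and put $\lambda=i/\sqrt j$. Give observation $l$ the weight
$$\frac{e^{\lambda Y_l}\,\mathbb I(|Y_l|\le y_j)}{j\mathcal M(\lambda)}.$$
The resulting law has mean $\mathcal M'(\lambda)/\mathcal M(\lambda)\ge0$, variance in $[1/2,2]$, and bounded third absolute moment. Let $\Sigma$ be a sum of $j$ independent draws from it. Changing measure,
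$$a_j\ge \mathcal M(\lambda)^j\,\mathbb E_\lambda[e^{-\lambda\Sigma};\Sigma>0].$$

If $i=0$, the Berry–Esseen theorem gives $a_j\ge(1-f)^j/3\ge e^{-2jf}/3$. This yields the first term of (22).

If $i\ge1$, minimality of $i$ and (21) show that $\Sigma$ has mean in $[0,C\sqrt j]$. By the Berry–Esseen theorem, $\mathbb P_\lambda(0<\Sigma\le\eta\sqrt j)\ge c$. Hence $a_j\ge c\,\mathcal M(\lambda)^je^{-\eta i}$. Since $\mathcal M'$ has a zero in $[0,\lambda]$, (21) also gives $|W(\lambda)|\le(1+2\eta)\lambda^2/2$. Thus
$$-\log \mathcal M(\lambda)=-\log(1-W)-\log\Big(1-\frac f{1-W}\Big)\le W+(1+6\eta)\frac{\lambda^4}8+2f.$$
This proves (22).

*Step 3: expectations.* The first term of (22) has mean at most $3\,\mathbb E(1-a_j)+Cjp_j$. By (8), these means sum to $O(1/\gamma)$. For the other terms, independence gives
$$\mathbb Ee^{\tilde Z(\lambda)}\le\big(\mathbb Ee^{1-e^{\lambda Y_1}}+e^2p_j\big)^je^{j(1+6\eta)\lambda^4/8}\le Ce^{jg(\lambda)+\eta j\lambda^4}.$$
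Substituting into (20) completes the proof. ∎
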